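# On the Bahncard problem with random validity

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal competitive ratios of the Bahncard Problem depend on the price reduction factor β, but not on the validity period. We ask whether this remains true if cards can be lost, so that their lifetimes are drawn independently from a distribution F. The request sequence is fixed in advance. The offline algorithm knows this sequence and F, but not the individual lifetimes. We show that for every known F the optimal ratios are still 2 − β for deterministic and e/(e − 1 + β) for randomized algorithms. The deterministic ratio can be achieved without knowing F, but the randomized ratio cannot. We determine the best ratio ρ(β) that a single randomized algorithm can guarantee for all F. It is 2 for β = 0, where randomization becomes useless, and about 1.305 for β = 1/2. It is achieved by an algorithm which is memoryless apart from one initial coin toss. Learning F from past cards cannot improve it, even if we allow an additive constant depending on F.

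*Keywords:* Bahncard Problem; Competitive analysis; Online algorithm; Random lifetime; Ski-Rental Problem

## 1. Introduction

In the *Bahncard Problem* BP(C, β, T), introduced by Fleischer [3], a traveler may pay C for a card which multiplies all ticket prices by β for the next T time units. She does not know her future trips. The case β = 0, T = ∞ is the *Ski-Rental Problem*. Fleischer showed that the optimal deterministic competitive ratio is 2 − β, and that no randomized algorithm beats e/(e − 1 + β). Karlin, Kenyon and Randall [6] matched the latter bound for all T. Thus neither ratio depends on T.

In this paper, we ask what happens if the validity period is not a fixed number at all. Skis break, and cards get lost or revoked. Let BP(C, β, F) be the problem in which each card has its own lifetime, drawn independently from a distribution F. We compare the traveler with an offline algorithm which knows all her trips but runs the same risk of losing its cards. Does the competitive ratio depend on F, and must the traveler know F?

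The standard algorithms do not answer this question. Fleischer's algorithm SUM and its randomized relatives add up the ticket prices in a sliding window of length T. Suppose that some cards last forever. Then SUM with any finite window is as bad as never buying, because the adversary can present many cheap trips which are too far apart to share a window. The usual analyses also rely on cards expiring in the order in which they were bought. With random lifetimes, the offline algorithm may keep one card while the traveler loses many.

We determine the optimal ratios in all four cases.

| | F known | F unknown |
|---|---|---|
| deterministic | 2 − β | 2 − β |
| randomized | e/(e − 1 + β) | ρ(β) |

The left column is optimal for each individual F. The right column gives the best guarantee of a single algorithm for all F. The lower bounds on the left are simple adaptations of the classical ones [3, 7]. Our main results are the two entries of the second row.

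For known F, we give an e/(e − 1 + β)-competitive algorithm RANK. It needs no assumption on the moments or the hazard rate of F. The theorem of [6] is the case where F is a point mass.

For unknown F, the function ρ is given explicitly in Section 6. For β ≤ 0.9 it has the parametric form

$$\rho=1+(1-\beta)\kappa,\qquad \kappa=1-\frac{\tau}{e^\tau-1},\qquad \beta=\Bigl(1+\frac1\kappa\Bigr)e^{-\tau},$$

with τ = ∞ for β = 0. For the half-price card, the ratio is 1.5 without randomization, about 1.305 with randomization, and about 1.225 if F is also known. Every expired card is a sample from F, so one might expect the last difference to vanish in the long run. It does not. For every algorithm there is one fixed F on which it fails to beat ρ(β), whatever additive constant is allowed.

The Bahncard Problem has been extended to several validity periods [2, 9], to several simultaneous demands [10], and to predictions [1, 12]. In all these papers the validity of a card is known when it is bought. We know of no earlier treatment of random lifetimes.

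Random durations have been studied for a maximization problem, the online allocation of reusable resources [4, 5], and our benchmark is the one used there. The closest work to ours is by Goyal, Iyengar and Udwani [5], who obtain the ratio 1 − 1/e for arbitrary usage distributions and large capacities. From them we take the idea of ranking identical units and following a fluid guide. From [6] we take the idea of mixing a one-parameter family of algorithms with exponential weights. The new step is to run the guide as if the losses of its units were perfectly correlated. Independent losses, as in [5], would invalidate our main lemma.

Section 2 contains the definitions, and Section 3 solves the offline problem. Sections 4 and 5 treat deterministic and randomized algorithms. Section 6 deals with unknown distributions.

## 2. Definitions

Let C > 0, let β ∈ [0, 1), and let F be a probability distribution on (0, ∞]. An oblivious adversary fixes a sequence σ = σ₁⋯σₙ of *requests* $\sigma_i=(t_i,p_i)$, with times $0\le t_1<\dots<t_n$ and prices $p_i>0$.

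A card bought at time t costs C and is valid during [t, t + L). Its *lifetime* L has distribution F and is independent of everything else. The holder learns L when the card expires. A request is *regular* for an algorithm if it arrives while the algorithm has no valid card. An algorithm may buy one card at a regular request, and at no other time. It then pays $\beta p_i$ for the ticket if it has a valid card, and $p_i$ otherwise.

An *online* algorithm sees the requests one by one. An *offline* algorithm knows σ and F from the start, and may react to the expiry of its cards. We write $c_{\mathtt A}(\sigma)$ for the expected cost of A, and OPT for an offline algorithm of minimum expected cost. As in [3], A is *d-competitive* if $c_{\mathtt A}(\sigma)\le d\,c_{\mathtt{OPT}}(\sigma)$ for all σ. An algorithm is *deterministic* if it tosses no coins of its own. It is *distribution-free* if it is not given F.

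We scale prices so that C = 1, and put

$$w_i=(1-\beta)p_i,\qquad W=\sum_i w_i,\qquad b=\frac{\beta}{1-\beta}.$$

We call $w_i$ the *weight* of $\sigma_i$. A ticket costs $bw_i$ with a card and $(1+b)w_i$ without one. Hence

$$c_{\mathtt A}(\sigma)=a_{\mathtt A}(\sigma)+bW,$$

where the *avoidable cost* $a_{\mathtt A}$ is the expected number of cards plus the expected weight of the tickets bought at full price. Note that (1 − β)(1 + b) = 1.

For i ≤ j, let $S_{ij}=\Pr[L>t_j-t_i]$. Then

$$S_{ii}=1,\qquad S_{ij}\le S_{mj}\quad\text{for } i\le m\le j. \tag{1}$$

For a given algorithm, let $u_i$ be the probability that $\sigma_i$ is regular, $x_i$ the probability of buying a card at $\sigma_i$, and $v_i=u_i-x_i$ the probability of paying the full price. The corresponding values for OPT carry a star.

**Observation 1.**

(a) *Every algorithm satisfies*

$$u_j=1-\sum_{i<j}x_iS_{ij},\qquad v_j=1-\sum_{i\le j}x_iS_{ij},\qquad a_{\mathtt A}=\sum_i x_i+\sum_i w_iv_i. \tag{2}$$

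(b) *Suppose that numbers $x_j$ are computed online from the requests, and that $0\le x_j\le u_j$ with $u_j$ defined by (2). Then some online algorithm has these purchase probabilities.*

**Proof.** (a) The lifetime of a card is independent of the decision to buy it, and at most one card is valid at any time.

(b) If $\sigma_j$ is regular, buy with probability $x_j/u_j$. The claim follows from (a) by induction on j. □

## 3. An optimal offline algorithm

Let $D_i$ be the random index of the first request at or after time $t_i+L$, or n + 1 if there is none. Then $i<D_i\le D_{i+1}$ if both are defined with the same L. Let

$$V_{n+1}=0,\qquad V_i=\min\{\,w_i+V_{i+1},\ 1+\mathbb E V_{D_i}\,\}. \tag{3}$$

**Theorem 2.** *The sequences $V_i$ and $\mathbb EV_{D_i}$ are non-increasing, and $a_{\mathtt{OPT}}=V_1$. Given the $S_{ij}$, an optimal offline algorithm can be computed in time O(n²). It remains optimal if cards may be bought at arbitrary times.*

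**Proof.** Clearly $V_n\ge V_{n+1}$. If $V_{i+1}\ge\dots\ge V_{n+1}$ and i < n, then

$$V_{i+1}\le1+\mathbb EV_{D_{i+1}}\le1+\mathbb EV_{D_i}.$$

So $V_{i+1}$ is at most both terms in (3), and monotonicity follows by backward induction. The algorithm which follows the minimum in (3) has avoidable cost $V_1$, and each $V_i$ takes time O(n).

For the lower bound, let $\mu_j=V_j-V_{j+1}\in[0,w_j]$. Then

$$\sum_{j\ge i}S_{ij}\mu_j=V_i-\mathbb EV_{D_i}\le1.$$

Thus the requests covered by a card bought at $t_i$ have expected total μ-value at most 1, the price of the card. The same holds for a card bought at any earlier time after $t_{i-1}$. Every uncovered request costs at least its μ-value. Hence every algorithm has avoidable cost at least $\sum_j\mu_j=V_1$. □

## 4. Deterministic online algorithms

We begin with the lower bound. For an integer K ≥ 2 and δ > 0, the *short sequence* of length n consists of n requests of weight 1/K at the times $\delta(1-2^{-i})$, i = 1, …, n. Let η = Pr[L ≤ δ], which tends to 0 with δ. The offline algorithm can buy no card, or one card at the first request, so

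$$c_{\mathtt{OPT}}\le\min\{1,W\}+(b+\eta)W. \tag{4}$$

**Theorem 3.** *For every F, no deterministic online algorithm for BP(C, β, F) is better than (2 − β)-competitive.*

**Proof.** Fix a positive integer θ. Present a short sequence until A buys its first card or the total weight reaches θ. This sequence does not depend on any lifetime. Since W ≤ θ, (4) gives

$$c_{\mathtt{OPT}}\le(1+\eta\theta)(\min\{1,W\}+bW).$$

If A buys, then $c_{\mathtt A}\ge(1-1/K)(1+(1+b)W)$, and

$$\frac{1+(1+b)W}{\min\{1,W\}+bW}\ge1+\frac1{1+b}=2-\beta.$$

Otherwise, $c_{\mathtt A}=(1+b)\theta$. As θ grows, (1 + b)θ/(1 + bθ) tends to 1/β ≥ 2 − β. Now let δ → 0, then K → ∞, and then θ → ∞. □

For the upper bound, we remove the window from Fleischer's algorithms. Let s be the weight of all tickets bought since the last card expired, or since the start if there was no card yet. At a regular request of weight w, a *counter algorithm* decides as a function of s and w, subject to two rules:

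- it buys if s + w ≥ 1;
- it does not buy if s + 2w < 1.

The two extreme choices are the windowless versions of the pessimistic algorithm SUM and the optimistic algorithm OSUM of [3]. Counter algorithms are distribution-free.

**Theorem 4.** *Every counter algorithm is (2 − β)-competitive for BP(C, β, F), for every F.*

**Proof.** A *phase* starts at a regular request $\sigma_i$ with s = 0. It ends at the request $\sigma_j$ where the algorithm buys, or at j = n if it does not buy again. Note that j is determined by i. The *charge* of the phase is

$$\zeta=\min\{1,w_i+\dots+w_j\}.$$

If the phase ends with a purchase, its avoidable cost is s + 1, which is at most 2 and at most $2(s+w_j)$. Otherwise, its avoidable cost is ζ. In both cases it is at most 2ζ.

Let $X_i$ be the expected total charge if the algorithm starts at $\sigma_i$, and let $X_{n+1}=0$. Then $X_i=\zeta+\mathbb EX_{D_j}$. We claim that

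$$V_i\ge\zeta+\mathbb EV_{D_j}.$$

To see this, follow the minimum in (3), starting at i. If it leads to no purchase at i, …, j, then $V_i=w_i+\dots+w_j+V_{j+1}$, and $V_{j+1}\ge\mathbb EV_{D_j}$. If it first leads to a purchase at some m ≤ j, then $V_i\ge1+\mathbb EV_{D_m}\ge1+\mathbb EV_{D_j}$. This proves the claim.

By backward induction, $X_1\le V_1$. Also $X_1\le W$, so

$$X_1\le(1-\beta)V_1+\beta W=(1-\beta)c_{\mathtt{OPT}}.$$

The cost of the algorithm is therefore at most $(X_1+bW)+X_1\le(2-\beta)c_{\mathtt{OPT}}$. □

## 5. Randomized online algorithms

We need a way to compare the numbers of cards bought by two algorithms whose cards expire independently. It comes from running the purchase process backwards in time. Given $q_1,\dots,q_n\in[0,1]$, define for i = n, …, 1

$$\bar u_i=1-\sum_{j>i}S_{ij}\lambda_j,\qquad \lambda_i=q_i\bar u_i,\qquad \ell_i=\sum_{j\ge i}S_{ij}\lambda_j. \tag{5}$$

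**Lemma 5.** *For all i, we have $0\le\bar u_i\le1$ and $\ell_i\le1$. If $q_i=1$, then $\ell_i=1$.*

**Proof.** We use backward induction, with $\ell_{n+1}=0$. The $\lambda_j$ with j > i are non-negative, so (1) gives $1\ge\bar u_i\ge1-\ell_{i+1}\ge0$. Moreover, $\ell_i=1-(1-q_i)\bar u_i$. □

The next lemma is a finite form of the principle of positivity of mass from potential theory (cf. [8]). A related monotonicity property is used in [5].

**Lemma 6.** *Let x and x′ be non-negative vectors such that*

$$\sum_{i\le j}x'_iS_{ij}\le\sum_{i\le j}x_iS_{ij}\qquad\text{whenever }x'_j>0.$$

*Then $\sum_i x'_i\le\sum_i x_i$.*

**Proof.** In (5), let $q_j=1$ if $x'_j>0$, and $q_j=0$ otherwise. By Lemma 5,

$$\sum_ix'_i=\sum_ix'_i\ell_i=\sum_j\lambda_j\sum_{i\le j}x'_iS_{ij}\le\sum_j\lambda_j\sum_{i\le j}x_iS_{ij}=\sum_ix_i\ell_i\le\sum_ix_i.\qquad\square$$

We now define online algorithms $\mathtt A_z$, one for each *rank* z ∈ [0, 1], by giving their purchase probabilities $x_i(z)$. When $\sigma_i$ arrives, we compute

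$$u_i(z)=1-\sum_{m<i}x_m(z)S_{mi}.$$

Call rank z *free at level* h ∈ [0, 1] if $u_i(z)>h$. At each level, the lowest free ranks buy, up to a total measure of $w_i$. That is, the set of buyers at level h is

$$B_i(h)=\bigl\{z:\ u_i(z)>h\ \text{ and }\ |\{z'<z:u_i(z')>h\}|<w_i\bigr\},$$

where |·| denotes Lebesgue measure. Clearly $|B_i(h)|\le w_i$. We let

$$x_i(z)=|\{h: z\in B_i(h)\}|.$$

The second condition in the definition of $B_i(h)$ is preserved when h increases. Hence the levels at which z buys form an interval, possibly empty, with endpoints $v_i(z)=u_i(z)-x_i(z)$ and $u_i(z)$. In particular $0\le x_i(z)\le u_i(z)$, and $\mathtt A_z$ exists by Observation 1(b). By induction on i, all these functions of z are step functions.

Let $N(z)=\sum_ix_i(z)$ be the expected number of cards bought by $\mathtt A_z$.

**Lemma 7.** *For every z, we have $\sum_iw_iv_i(z)\le\int_0^zN(z')\,dz'$.*

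**Proof.** At a level $h<v_i(z)$, rank z is free but does not buy. So the free ranks below z have measure at least $w_i$, and $|B_i(h)\cap[0,z)|=w_i$. Integrating over these levels gives

$$w_iv_i(z)\le\int_0^1|B_i(h)\cap[0,z)|\,dh=\int_0^zx_i(z')\,dz'.$$

Now sum over i. □

The following lemma is the main step.

**Lemma 8.** $\int_0^1N(z)\,dz\le a_{\mathtt{OPT}}$.

**Proof.** We split the purchases at $\sigma_i$ at the level $v_i^*$, the probability that OPT pays the full price. Write $x_i(z)=x'_i(z)+x''_i(z)$, where $x'_i(z)$ comes from the levels above $v_i^*$ and $x''_i(z)$ from the remaining levels.

The low levels are paid for by OPT's tickets:

$$\int_0^1x''_i(z)\,dz=\int_0^{v_i^*}|B_i(h)|\,dh\le w_iv_i^*.$$

The high levels are paid for by OPT's cards. Fix z. If $x'_j(z)>0$, then $x'_j(z)\le u_j(z)-v_j^*$. By (2),

$$\sum_{i\le j}x'_i(z)S_{ij}\le1-u_j(z)+x'_j(z)\le1-v_j^*=\sum_{i\le j}x_i^*S_{ij}.$$

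Lemma 6 now gives $\sum_ix'_i(z)\le\sum_ix_i^*$ for every z. Altogether,

$$\int_0^1N(z)\,dz\le\sum_ix_i^*+\sum_iw_iv_i^*=a_{\mathtt{OPT}}.\qquad\square$$

It is essential that all ranks use the same level h. Let $w_1=1$, $w_2=1/2$ and $S_{12}=1/2$, so that $a_{\mathtt{OPT}}=5/4$. All ranks buy at the first request. If they lost their cards independently, half of them would be free at the second request, and all of these would buy. The total would be 3/2, violating Lemma 8. In our construction, all ranks are free at half of the levels, and the total is 5/4.

The algorithm RANK makes a random choice at the start. With probability β/(e − 1 + β) it follows the algorithm NEVER, which buys no cards. Otherwise it follows some $\mathtt A_z$, where z has the unconditional density $e^z/(e-1+\beta)$ on [0, 1].

**Theorem 9.** *For every known F, RANK is e/(e − 1 + β)-competitive for BP(C, β, F).*

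**Proof.** Let $I(z)=\int_0^zN(z')\,dz'$. By Lemma 7, the avoidable cost of $\mathtt A_z$ is at most N(z) + I(z). By Lemma 8,

$$\int_0^1e^z\bigl(N(z)+I(z)\bigr)\,dz=e\,I(1)\le e\,a_{\mathtt{OPT}}.$$

The avoidable cost of NEVER is W. Since β + b(e − 1 + β) = eb, we get

$$c_{\mathtt{RANK}}\le\frac{e\,a_{\mathtt{OPT}}+\beta W}{e-1+\beta}+bW=\frac{e}{e-1+\beta}\,(a_{\mathtt{OPT}}+bW).\qquad\square$$

**Theorem 10.** *For every F, no randomized online algorithm for BP(C, β, F) is better than e/(e − 1 + β)-competitive.*

**Proof.** Present a short sequence of random length n, where $\Pr[n\ge i]=(1-1/K)^{i-1}$. Then $\mathbb EW=1$ and $\mathbb E\min\{1,W\}=1-(1-1/K)^K$.

Fix the coin tosses of the algorithm, and suppose that it buys its first card at request i if the sequence gets that far. Its expected avoidable cost is at least

$$\sum_{j<i}\frac1K\Bigl(1-\frac1K\Bigr)^{j-1}+\Bigl(1-\frac1K\Bigr)^{i-1}=1.$$

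The same bound holds if it never buys. By (4), the competitive ratio is at least

$$\frac{1+b}{1-(1-1/K)^K+b+\eta}.$$

This tends to e/(e − 1 + β) as δ → 0 and K → ∞. □

## 6. Unknown distributions

RANK needs F to compute the $S_{ij}$. We now determine what can be achieved without it.

For τ > 0, let

$$\kappa(\tau)=1-\frac{\tau}{e^\tau-1},\qquad \varphi(\tau)=\Bigl(1+\frac1{\kappa(\tau)}\Bigr)e^{-\tau}.$$

The function κ increases from 0 to 1, and φ decreases from ∞ to 0. The difference τ − 2κ(τ) − κ(τ)² is negative at τ = 1 and positive for τ ≥ 3. Let τ₀ be its largest zero. Numerically, τ₀ ≈ 1.18 and φ(τ₀) ≈ 0.947.

For β ∈ (0, 1), put

$$\tau=\max\{\tau_0,\varphi^{-1}(\beta)\},\qquad \kappa=\kappa(\tau),\qquad \pi=\frac1{1+\kappa\,(\beta-\varphi(\tau))}.$$

Thus π = 1 if β ≤ φ(τ₀), and π < 1 otherwise. For β = 0, put κ = π = 1. In all cases, let

$$k=\pi\kappa,\qquad \rho(\beta)=1+(1-\beta)k.$$

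The value k decreases in β. It exceeds 0.61 for β ≤ 1/2 and 0.46 for all β. Hence k > 1/(e − 1 + β), which means that ρ(β) > e/(e − 1 + β). Moreover, ρ(β) ≤ 2 − β, with equality only for β = 0.

Both the upper and the lower bound are governed by the function

$$g(y,\theta)=1-e^{-y\theta}+\int_0^\theta e^{-yt}\,dt\qquad(y,\theta\ge0).$$

It equals $(1+1/y)(1-e^{-y\theta})$ for y > 0, and θ for y = 0. It is the avoidable cost of buying a card that never expires at rate y per unit of weight, on a continuous stream of total weight θ. Let

$$G(t)=\pi g(\kappa,t)+(1-\pi)t.$$

**Lemma 11.** *Let ρ = ρ(β).*

(a) *For all t ≥ 0, we have G(t) + bt ≤ ρ(1 + bt).*

(b) *For every d < ρ, there are θ > 0, γ > 0 and α such that g(y, θ) ≥ α − γy for all y ≥ 0, and α − γk + bθ > d(1 + bθ).*

**Proof.** First consider any τ ≥ τ₀. Let κ = κ(τ), and put

$$\theta=\tau/\kappa,\qquad \gamma=1-e^{-\tau},\qquad \alpha=\gamma\,(1+1/\kappa+\kappa).$$

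The definition of κ gives

$$\tau e^{-\tau}=(1-\kappa)\gamma,\qquad \tau/\gamma=\tau+1-\kappa. \tag{6}$$

We show that ψ(y) = g(y, θ) − α + γy is non-negative. Clearly ψ(κ) = 0. By (6),

$$\psi'(\kappa)=\frac{(1+\kappa)\tau e^{-\tau}-\gamma}{\kappa^2}+\gamma=0,\qquad \psi(0)=\frac\gamma\kappa\,(\tau-2\kappa-\kappa^2)\ge0.$$

Furthermore,

$$e^{y\theta}\psi''(y)=\int_0^\theta t^2e^{y(\theta-t)}\,dt-\theta^2,$$

which is strictly increasing and unbounded in y. So there is $y_0\ge0$ such that ψ is strictly concave on $[0,y_0]$ and convex on $[y_0,\infty)$. If $\kappa\le y_0$, then ψ(0) < 0, a contradiction. Hence $\kappa>y_0$, and ψ ≥ 0 on $[y_0,\infty)$ by convexity. On $[0,y_0]$, ψ is concave and non-negative at both ends. Thus ψ ≥ 0 everywhere.

Now let β = 0. Then G(t) ≤ 2, which is (a). For any τ ≥ τ₀ we have α − γ = γ(1/κ(τ) + κ(τ)) ≥ 2γ. This exceeds d for large τ, which gives (b).

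Finally, let β > 0, and take the τ that belongs to β. The definitions of φ and π give

$$G'(\theta)=\pi(1+\kappa)e^{-\tau}+1-\pi=\beta k.$$

Using (6) and then this equation, we obtain

$$G(\theta)-\theta G'(\theta)=\pi\Bigl(1+\frac1\kappa\Bigr)(\gamma-\tau e^{-\tau})=\pi(1+\kappa)(1-e^{-\tau})=1+(1-\beta)k=\rho.$$

Since G is concave, G(t) ≤ ρ + βkt, with equality at θ. This is (a), because βk + b = ρb.

If π < 1, then τ = τ₀ and so ψ(0) = 0. Hence in all cases

$$G(\theta)=\pi(\alpha-\gamma\kappa)+(1-\pi)\alpha=\alpha-\gamma k.$$

Therefore α − γk + bθ = ρ(1 + bθ), which gives (b). □

Fleischer's memoryless Ticket-Office-Algorithm TOA buys only when the current ticket alone justifies a card, and it is no better than NEVER in the worst case [3]. We define a randomized version R-TOA in the style of the coin-flipping algorithms for page migration [11]. With probability 1 − π, it follows NEVER. Otherwise, at each regular request of weight w, it buys with probability $1-e^{-\kappa w}$.

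**Theorem 12.** *R-TOA is ρ(β)-competitive for BP(C, β, F), for every F.*

**Proof.** Consider first the branch which buys cards. Let $q_i=1-e^{-\kappa w_i}$, so that $x_i=q_iu_i$ and $v_i=e^{-\kappa w_i}u_i$. Since $\kappa w_i\le e^{\kappa w_i}-1$, we have $w_iv_i\le x_i/\kappa$. Hence the avoidable cost is at most $(1+1/\kappa)\sum_ix_i$.

Define $\bar u_i$, $\lambda_i$ and $\ell_i$ by (5) with these $q_i$. By (5) and (2),

$$\sum_ix_i=\sum_ix_i\bar u_i+\sum_{i<j}x_iS_{ij}\lambda_j,\qquad \sum_j\lambda_j=\sum_j\lambda_ju_j+\sum_{i<j}x_iS_{ij}\lambda_j.$$

Since $x_i\bar u_i=q_iu_i\bar u_i=\lambda_iu_i$, it follows that $\sum_ix_i=\sum_j\lambda_j$.

Let $M_i=\sum_{j\ge i}S_{ij}w_j$. We claim that

$$\ell_i\le1-e^{-\kappa M_i}. \tag{7}$$

Fix i, and let $P_j=1-\sum_{m\ge j}S_{im}\lambda_m$ for i ≤ j ≤ n + 1. By (1) and Lemma 5, $0\le\bar u_j\le P_{j+1}$. Hence

$$P_j=P_{j+1}-S_{ij}q_j\bar u_j\ge(1-S_{ij}q_j)P_{j+1}\ge e^{-\kappa S_{ij}w_j}P_{j+1},$$

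where the last step uses the convexity of the exponential function. Since $P_{n+1}=1$ and $P_i=1-\ell_i$, this proves (7).

Let $R=\sum_jw_jv_j^*$. Multiply the identity $1=v_j^*+\sum_{i\le j}x_i^*S_{ij}$ by $w_j$, or by $\lambda_j$, and sum over j. With $\lambda_j\le\kappa w_j$ and (7), this gives

$$W=R+\sum_ix_i^*M_i,\qquad \sum_j\lambda_j\le\kappa R+\sum_ix_i^*\bigl(1-e^{-\kappa M_i}\bigr).$$

So the buying branch has avoidable cost at most $(1+\kappa)R+\sum_ix_i^*g(\kappa,M_i)$, while NEVER has avoidable cost W. Therefore

$$c_{\mathtt{R\text{-}TOA}}\le(1+k+b)R+\sum_ix_i^*\bigl(G(M_i)+bM_i\bigr),$$

whereas

$$c_{\mathtt{OPT}}=(1+b)R+\sum_ix_i^*(1+bM_i).$$

The theorem follows from 1 + k + b = ρ(β)(1 + b) and Lemma 11(a). □

The matching lower bound holds in a strong form.

**Theorem 13.** *Let A be a distribution-free randomized online algorithm, and let d < ρ(β). Then there is a distribution F on (0, ∞) for which*

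$$\sup_\sigma\ \bigl(c_{\mathtt A}(\sigma)-d\,c_{\mathtt{OPT}}(\sigma)\bigr)=\infty.$$

**Proof.** We may assume d ≥ 1. Suppose that the supremum is a finite number $m_F$ for every such F. Take θ, γ and α from Lemma 11(b). Since (d − 1)(1 + b) < k, we can fix ε ∈ (0, 1) with

$$\frac{(d-1)(1+b)}{1-\varepsilon}<k,\qquad (1-\varepsilon)(\alpha-\gamma k)+b\theta>d(1+b\theta). \tag{8}$$

*Claim.* Let H be a distribution on (0, ∞) with finite support, and let J > 0. There are arbitrarily small ω > 0 for which we can find T < ∞ and σ as follows. If a lifetime equals T with probability ω and is drawn from H otherwise, then $c_{\mathtt A}(\sigma)-d\,c_{\mathtt{OPT}}(\sigma)\ge J$.

To prove the claim, let Δ exceed all lifetimes in the support of H. Consider requests of weight ε at the times Δ, 2Δ, …. On every prefix of this sequence, and under every lifetime distribution, the avoidable cost is

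$$(1-\varepsilon)\,\mathbb E[\text{number of cards}]+\varepsilon\,\mathbb E[\text{number of regular requests}]. \tag{9}$$

Run A under H, and let $Y_n$ be the number of cards it buys on the first n requests. All requests are regular, and $c_{\mathtt{OPT}}\le(1+b)n\varepsilon$. Hence

$$(1-\varepsilon)\,\mathbb EY_n\le(d-1)(1+b)n\varepsilon+m_H.$$

For real ν > 0, let $Z(\nu)=Y_{\lceil\nu\rceil}/(\varepsilon\nu)$. By (8), $\mathbb EZ(\nu)\le k$ for all large ν.

Given ν, let

$$n=\lceil\nu\rceil,\qquad r=\frac{\theta}{\varepsilon\nu},\qquad \omega=1-e^{-r},\qquad T=n\Delta,$$

and let σ consist of the first n requests. We obtain a run under the modified distribution from the run under H by marking each card independently with probability ω. The two runs agree up to and including the first marked purchase, and the marked card covers all remaining requests.

Given the run under H, the expected number of cards in the new run is

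$$\frac{1-e^{-rY_n}}{\omega}\ge\frac{1-e^{-rY_n}}{r}.$$

The expected number of regular requests is at least

$$\sum_{i=1}^ne^{-rY_i}\ge\int_0^\nu e^{-rY_{\lceil s\rceil}}\,ds.$$

Substituting s = tν/θ, we obtain from (9) that $r\,a_{\mathtt A}\ge(1-\varepsilon)\Psi(\nu)$, where

$$\Psi(\nu)=\mathbb E\Bigl[1-e^{-\theta Z(\nu)}+\int_0^\theta e^{-tZ(t\nu/\theta)}\,dt\Bigr].$$

Next we average over ν, taking ln ν uniform on [Λ, 2Λ] for a large Λ. For fixed t, the distributions of tν/θ and ν have total variation distance at most ln(θ/t)/Λ. Replacing Z(tν/θ) by Z(ν) therefore changes the average of Ψ by at most

$$\frac1\Lambda\int_0^\theta\ln(\theta/t)\,dt=\frac\theta\Lambda.$$

After this replacement, the expression becomes

$$\mathbb Eg(Z(\nu),\theta)\ge\alpha-\gamma\,\mathbb EZ(\nu)\ge\alpha-\gamma k.$$

So some $\nu\ge e^\Lambda$ satisfies Ψ(ν) ≥ α − γk − θ/Λ. We use this ν.

The offline algorithm can buy at every regular request, so $a_{\mathtt{OPT}}\le1/\omega$. As Λ → ∞, we have r → 0, r/ω → 1 and rW → θ. Hence

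$$\liminf_{\Lambda\to\infty}\ r\,(c_{\mathtt A}-d\,c_{\mathtt{OPT}})\ge(1-\varepsilon)(\alpha-\gamma k)+b\theta-d(1+b\theta)>0.$$

Since r and ω tend to 0, the claim follows.

It remains to construct a single distribution. Let $H_0$ be a point mass. Apply the claim to $H_{j-1}$ with J = j. This gives a probability $\omega_j$, a new distribution $H_j$ with finite support, and a sequence $\sigma^{(j)}$.

On a fixed sequence, every algorithm draws a bounded number of lifetimes and has bounded cost. Hence $c_{\mathtt A}$ and $c_{\mathtt{OPT}}$ are continuous in the lifetime distribution with respect to total variation distance. So there is $\xi_j\in(0,1)$ such that

$$c_{\mathtt A}(\sigma^{(j)})-d\,c_{\mathtt{OPT}}(\sigma^{(j)})\ge j-1$$

under every distribution within distance $\xi_j$ of $H_j$. In step i, we choose $\omega_i\le2^{-i}\min\{1,\xi_1,\dots,\xi_{i-1}\}$. Then the $H_j$ converge in total variation to a distribution F on (0, ∞), which is within distance $\xi_j$ of $H_j$ for every j ≥ 1. Thus $m_F\ge j-1$ for all j, a contradiction. □

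## 7. Conclusions

We have shown that the optimal ratios of the Bahncard Problem are the same for every known lifetime distribution. If the distribution is unknown, the deterministic ratio does not change, whereas the randomized ratio rises to exactly ρ(β).

The upper bounds use only that a later purchase expires stochastically later, which is property (1). They therefore remain valid if the independent lifetimes have distributions that depend on the date of purchase, provided (1) holds. RANK must then know these distributions.

Three questions remain open. The distribution in Theorem 13 has a heavy tail, and we do not know the optimal distribution-free ratio for restricted classes of distributions. If all weights are multiples of 1/K, then RANK needs to track only K groups of ranks, but we have not given a polynomial-time implementation for arbitrary weights. Finally, we do not know whether Theorem 9 extends to several travelers who share a pool of cards, as in [10].
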